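\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\BB{\mathbb B}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{remark}{Remark}

\title{Bit Rates for Exponential Leader-Follower Consensus of Uncertain Nonlinear Agents: a Universal Protocol and the Exact Threshold near Hyperbolic Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits identical nonlinear agents must exchange to reach exact exponential consensus with a leader when their common vector field is unknown. The agents are Lipschitz and incrementally stabilisable in a known constant metric, they share a clock and a random key, and the leader's trajectory is bounded. We construct one protocol, independent of the vector field and with a fixed time between transmissions, that achieves consensus almost surely from arbitrary initial errors. It works whenever the bit rate exceeds a bound on the sum of the positive Lyapunov exponents along the leader's trajectory.

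For smooth agents whose leader starts in a trapping region of a chaotic hyperbolic attractor, we determine the exact threshold. With a known model it is the topological entropy. Under arbitrarily small smooth nonparametric uncertainty it becomes the largest sum of positive Lyapunov exponents over ergodic measures, which can be larger by any factor. Under the same uncertainty, no finite rate allows the leader's state to be estimated exponentially from the messages alone.
\end{abstract}

\section{Introduction}

The agents of a Multi-Agent System (MAS) can agree on a common motion only by exchanging information, and communication is often their scarcest resource. Event-triggered consensus aims to exchange as little as possible \cite{survey}. A common method is to predict the neighbours' states with a model and to transmit when the prediction becomes poor \cite{garcia}.

Marchand, Andrieu, Bertrand and Piet-Lahanier \cite{source} applied this method to nonlinear, possibly underactuated agents whose model is wrong. They proposed two triggering conditions. One gives exponential convergence while the solution exists, but does not exclude Zeno behaviour. The other guarantees a positive inter-event time, but only practical consensus. This leaves a basic question: how much communication does \emph{exact} consensus require when the agents do not know their own dynamics?

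Much is known when the model is available. Data rates for consensus of linear agents are studied in \cite{you}, and sufficient rates for nonlinear systems in \cite{fradkov,voortman}. The link between synchronisation and entropy appears in \cite{stoj}. For remote estimation, the critical rate is given by topological entropy \cite{savkin} or by its exponential version \cite{liberzon}. The larger restoration entropy is critical if the error must stay proportional to the initial error \cite{matveev,kawan}. Schemes based on restoration entropy are expected to be more robust, because this quantity is upper semicontinuous in the model \cite{kawan}. These results do not say that model uncertainty makes the larger rate necessary.

For uncertain systems, rate bounds for linear plants are given in \cite{okano}, and practical consensus of nonlinear agents with finitely many bits is obtained in \cite{ran}. Unknown time-varying inputs or noise can make the rate needed for exact estimation infinite \cite{sibai,ky}.

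This paper keeps the stabilisability and Lipschitz assumptions of \cite{source} and treats the whole vector field as unknown. It has three results.
\begin{itemize}
\item For a bounded leader trajectory, a single randomised periodic protocol achieves exponential consensus from arbitrary initial errors, at every rate above a bound given by the leader's Lyapunov exponents (Theorem~\ref{th1}).
\item Near any smooth model, every ergodic measure of positive entropy gives a lower bound of the same form for convergence with uniform constants (Theorem~\ref{th2}).
\item Near a chaotic hyperbolic attractor, with no uniformity required, arbitrarily small uncertainty moves the threshold for exponential consensus from topological entropy to exactly restoration entropy. It moves the threshold for exponential remote estimation to infinity (Theorem~\ref{th3}).
\end{itemize}
Consensus is cheaper than estimation because each follower is itself an exact copy of the unknown system.

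The protocol combines known tools: binning with side information \cite{slepian}, zooming quantisers \cite{brockett}, coverings by singular values \cite{matveev}, and search through a dense list of controllers \cite{martensson}. The lower bounds use a construction that is, to our knowledge, new. Small bumps are hidden in the vector field at places that the followers cannot inspect in advance, and they keep the leader near a strongly expanding orbit.

Section~\ref{s2} states the problem and Section~\ref{s3} the results. Section~\ref{s4} gives examples. Proofs are in the Appendix.

\noindent{\bf Notations.} Norms are Euclidean. $\BB(x,\varrho)$ is a closed ball and $\BB(\varrho)=\BB(0,\varrho)$. The singular values of $A$ are $\sigma_j(A)$, and $a^+=\max\{a,0\}$. The flow of the vector field under consideration is $\varphi_t$. Invariant measures are compactly supported probability measures, and $h(\mu)$ is the entropy of $\mu$ per unit time. Logarithms are natural. A set is residual if it contains a countable intersection of dense open sets.

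\section{Problem Statement}\label{s2}

\subsection{System description}

The MAS has a leader and $N-1\ge1$ followers:
\begin{equation}\label{dyn}
\dot x_1=f(x_1),\qquad \dot x_i=f(x_i)+Bu_i,\quad i=2,\dots,N,
\end{equation}
with $x_i\in\RR^n$ and $B\in\RR^{n\times m}$. Each agent measures its own state. The matrix $B$ is known and $f$ is not. The case $f=f(\cdot,\theta)$ with $\theta$ unknown is that of \cite{source}.

Let $r_i=x_i-x_1$. A solution reaches \emph{exponential consensus} if the inputs are bounded and $|r_i(t)|=O(e^{-\alpha t})$ for all $i$ and some $\alpha>0$. The exponent and the constants may depend on the solution.

\subsection{Limitation of communications}

The agents share a clock. At each time $k\tau$, $k\ge1$, every agent broadcasts one bit to its neighbours in a graph $\mathcal G$. Transmissions are therefore separated by a \emph{slot} of length $\tau$, which excludes Zeno behaviour. The rate, in nats per unit time, is
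\begin{equation}
R=(\log 2)/\tau .
\end{equation}
The agents may share a random key $\omega$, independent of $f$ and of the initial states. Probabilities refer to $\omega$.

\subsection{Admissible protocols}

The protocols that we construct use only each agent's own state, its neighbours' bits and the key. The lower bounds hold for a larger class:
\begin{itemize}
\item the leader's bits may be any function of $\omega$, $f$ and the initial states;
\item the followers' inputs on $[0,t]$ may depend on $\omega$, on the leader's bits up to $t$, and on the states of all followers on $[0,t]$.
\end{itemize}
Thus the leader may know $f$, and the followers may communicate freely with each other. Event-triggered rules on a slotted channel are included, with silence counted as a symbol.

We require well-posedness: for a given key, bit sequence, vector field and initial state, the followers' equations have at most one solution on any interval $[0,t]$.

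A \emph{remote estimator} is a right-continuous signal $\hat x(t)$ that depends only on $\omega$ and on the leader's bits up to $t$. Trajectories and estimates are assumed to be jointly measurable in $\omega$, $f$ and the initial states.

\section{Exponential Consensus}\label{s3}

\subsection{Assumptions}

\begin{hyp}\label{a1}
$\mathcal G$ is undirected and connected.
\end{hyp}

\begin{hyp}\label{a2}
For known $P>0$ and $\rho,q,\ell>0$, the field $f$ belongs to the class $\mathcal F$ of $C^1$ fields that satisfy, on $\RR^n$,
\[
\|Df\|\le\ell,\qquad Df^\top P+P\,Df-\rho PBB^\top P\le-qP .
\]
\end{hyp}

The second inequality is the stabilisability condition of \cite{source,andrieu}. The change of variables $x\mapsto P^{1/2}x$ affects only $B$ and $\ell$, so we take $P=I$. Put $\gamma=q/2$ and $M=\frac\rho2BB^\top$. All our control laws have the form
\begin{equation}\label{law}
u_i=-\tfrac\rho2B^\top z_i ,
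\end{equation}
where $z_i$ is a signal computed by follower $i$. With $\bar A=\int_0^1Df(x_1+sr_i)\,ds$, we have $\dot r_i=(\bar A-M)r_i+M(r_i-z_i)$. Hence, almost everywhere,
\begin{equation}\label{iss}
\tfrac{d}{dt}|r_i|\le-\gamma|r_i|+\|M\|\,|r_i-z_i| .
\end{equation}

Let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the Lyapunov exponents. For an invariant measure $\mu$ and $\alpha\ge0$, define
\[
\Lambda_\alpha(\mu)=\mu\text{-}\operatorname*{ess\,sup}_x\ \sum_{j=1}^n(\lambda_j(x)+\alpha)^+ .
\]
The sum is almost everywhere constant if $\mu$ is ergodic. For a bounded leader trajectory, let $\mathcal V$ be the compact set of weak limit points of $\frac1t\int_0^t\delta_{x_1(s)}ds$ as $t\to\infty$, and set
\[
\Lambda_\alpha(x_1)=\sup_{\mu\in\mathcal V}\Lambda_\alpha(\mu)\le n(\ell+\alpha).
\]

\subsection{A universal protocol}

We use two network operations. By forwarding along a fixed spanning tree, $b$ bits from the leader reach all agents in $b+N$ slots. By flooding, all agents learn in $N$ slots whether any of them has raised a flag.

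Fix $\alpha\in[0,\gamma)$ and a countable set $\mathcal F_0\subset\mathcal F$ that is dense for $C^1$ convergence on compact sets. Consider the tuples
\[
(\beta,T,G,\delta_0,S,S',\hat f),
\]
where $\beta\in(\alpha,\gamma)$ and $G,\delta_0>0$ are rational, $T,S,S'$ are multiples of $\tau$ larger than $(3N+n)\tau$, and $\hat f\in\mathcal F_0$. Fix a list in which every tuple appears infinitely often. The agents run one \emph{trial} per entry, and move to the next entry when an alarm is raised. A trial has three phases.

\subsubsection{Reset}
From the starting time $t'$, the followers use $z_i=x_i$. By repeated flooding, the agents wait until $e^{-\gamma(t-t')}|x_i(t')|\le1$ for every follower. If this is established at time $a\tau$, they continue until a time $s$, with $s/\tau$ drawn from the key uniformly in $\{a,\dots,2a-1\}$.

\subsubsection{Acquisition}
The leader predicts $x_1(s+S)$ from $x_1(s)$ using $\hat f$. During $[s,s+S]$ it sends the nearest point of a uniform grid of $[-S,S]^n$ with $2^{\lfloor(S/\tau-N)/n\rfloor}$ points per axis. Meanwhile the followers keep $z_i=x_i$. On $[s+S,s+S+S']$ they integrate $\hat f$ from the received point, obtain a curve $\hat x$, and use $z_i=x_i-\hat x$.

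\subsubsection{Tracking}
Put $t_k=s+S+S'+kT$ and
\[
\vartheta=e^{-\beta T},\quad\Gamma=2e^{\ell T},\quad b=\tfrac T\tau-3N,\quad\alpha'=\tfrac{\alpha+\beta}2 .
\]
We omit the index $i$ from $z$, $\Phi_k$, $\hat e_k$ and $\mathcal L_k$. Starting from $z(t_0)=0$ and $\hat e_0=0$, follower $i$ runs
\begin{equation}\label{obs}
\begin{aligned}
\dot z&=(D\hat f(x_i)-M)z\quad\text{on }[t_k,t_{k+1}),\\
z(t_{k+1})&=z(t_{k+1}^-)+\Phi_k\hat e_k .
\end{aligned}
\end{equation}
Here $\Phi_k$ is the transition matrix of $D\hat f(x_i(t))$ from $t_k$ to $t_{k+1}$. For $k\ge1$, the correction $\hat e_k$ and the common scale $\delta_k$ are determined during $[t_k,t_{k+1}]$ as follows.

The leader rounds $x_1(t_k)$ to a nearest point $p_k$ of the grid $(\vartheta\delta_{k-1}/\sqrt n)\ZZ^n$. The key assigns fresh, independent, uniform $b$-bit labels to the grid points, and the leader sends the label of $p_k$. Each follower forms the list $\mathcal L_k$ of grid points in
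\begin{equation}\label{list}
x_i(t_k)-z(t_k)+\Phi_{k-1}\BB(\delta_{k-1})+\BB(2\vartheta\delta_{k-1}).
\end{equation}
The list is \emph{short} if it has at most $2^{b-1}$ points. Two floodings then settle the following.
\begin{itemize}
\item A follower raises an \emph{alarm} if its list is short and has no point with the received label, or if $|z(t_k)|>G\delta_{k-1}$, or if $\delta_{k-1}>\delta_0e^{-\alpha'(k-1)T}$.
\item Sample $k$ is \emph{accepted} if every follower has a short list with exactly one point $p$ bearing the label. In that case $\delta_k=\vartheta\delta_{k-1}$ and $\hat e_k=x_i(t_k)-z(t_k)-p$. Otherwise it is \emph{rejected}, $\delta_k=\Gamma\delta_{k-1}$ and $\hat e_k=0$.
\end{itemize}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1} and \ref{a2} hold and let $0\le\alpha<\gamma$. Consider any $f\in\mathcal F$ and any initial states such that $x_1$ is bounded and
\[
R>\Lambda_\alpha(x_1).
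\]
Under the above protocol, almost surely there is $\alpha'>\alpha$ such that $|r_i(t)|+|u_i(t)|=O(e^{-\alpha't})$ for all followers.
\end{theorem}
\begin{proof}
See Appendix~\ref{p1}.
\end{proof}

\begin{remark}
Any $\tau<\log2/(n\ell)$ gives exact consensus and a fixed inter-event time for the whole class $\mathcal F$, provided that the leader is bounded. The model never has to become exact. The filter \eqref{obs} estimates the \emph{relative} state, so the model error is multiplied by $r_i$.
\end{remark}

\begin{remark}
Let $\mu$ be ergodic and satisfy Pesin's formula $h(\mu)=\Lambda_0(\mu)$. For $\mu$-almost every $x_1(0)$, Theorem~\ref{th1} needs only $R>h(\mu)$. By Lemma~\ref{lent}, even a protocol that knows $f$ fails for $R<h(\mu)$.
\end{remark}

\subsection{Lower bounds under small uncertainty}

Let $f_0$ be a $C^\infty$ nominal model that satisfies Assumption~\ref{a2} with strict inequalities. Fix a closed ball $\mathcal X$. Let $\mathcal P$ be the space of $C^\infty$ fields equal to $f_0$ outside $\mathcal X$, with the $C^\infty$ topology. It is completely metrisable, and a neighbourhood of $f_0$ lies in $\mathcal F$.

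An \emph{instance} is a pair $(f,x_1(0))\in\mathcal P\times\RR^n$. In the lower bounds, the followers' initial states are arbitrary but fixed. Consider the events
\begin{align}
&|r_i(t)|\le C_*e^{-\alpha t}\ \ \forall t,\quad x_i\text{ is $C_*$-Lipschitz},\quad i\ge2,\label{succ}\\
&|\hat x(t)-x_1(t)|\le C_*e^{-\alpha t}\ \ \forall t.\label{succe}
\end{align}

\begin{theorem}\label{th2}
Let $\mu$ be an ergodic measure of $f_0$ with $h(\mu)>0$, supported in the interior of $\mathcal X$. Let $y\in\operatorname{supp}\mu$ and $\alpha,C_*>0$.
\begin{enumerate}
\item[(a)] If $R<\Lambda_\alpha(\mu)$, then for every protocol there are instances arbitrarily close to $(f_0,y)$ for which \eqref{succ} has probability less than $1/C_*$.
\item[(b)] For every finite $R$ and every remote estimator, the same holds for \eqref{succe}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{p2}.
\end{proof}

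\subsection{The exact threshold}

Theorem~\ref{th2} needs no hyperbolicity, but it only excludes bounds with uniform constants. The next assumption removes this restriction.

\begin{hyp}\label{a3}
$U$ is an open set with smooth boundary, $\bar U\subset\operatorname{int}\mathcal X$, and $f_0$ points strictly inwards on $\partial U$. The attractor $K=\bigcap_{t\ge0}\varphi_t(\bar U)$ is uniformly hyperbolic and transitive, contains no equilibrium, and is not a single closed orbit.
\end{hyp}

Let $h$ be the topological entropy of $f_0$ on $K$, and let
\[
H=\max\{\Lambda_0(\mu):\ \mu\text{ ergodic for $f_0$ on }K\}.
\]
This is the restoration entropy of $\bar U$ \cite{matveev,kawan}.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1} and \ref{a3} hold, with $f_0$ as above.
\begin{enumerate}
\item[(a)] \emph{Known model.} Let $f=f_0$. If $R>h$, a deterministic protocol achieves exponential consensus and exponential remote estimation for all $x_1(0)\in U$. If $R<h$, no protocol achieves either goal almost surely for all $x_1(0)\in U$.
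\item[(b)] \emph{Uncertain model, consensus.} For each $R\neq H$ there is an open neighbourhood $\mathcal U\subset\mathcal P$ of $f_0$ with the following property. If $R>H$, the protocol of Theorem~\ref{th1} with $\alpha=0$ achieves exponential consensus almost surely for every instance in $\mathcal U\times U$. If $R<H$, every protocol fails almost surely to do so for a residual set of instances in $\mathcal U\times U$.
\item[(c)] \emph{Uncertain model, estimation.} There is an open neighbourhood $\mathcal U$ of $f_0$ such that, for every finite $R$, every remote estimator fails almost surely to converge exponentially for a residual set of instances in $\mathcal U\times U$.
\end{enumerate}
Moreover $h\le H$, and $h<H$ if two closed orbits in $K$ have different values of $\Lambda_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{p3}.
\end{proof}

The thresholds are thus:
\begin{center}
\begin{tabular}{|l|c|c|}
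\hline
&known model&uncertain model\\\hline
consensus&$h$&$H$\\\hline
remote estimation&$h$&$+\infty$\\\hline
\end{tabular}
\end{center}

\begin{remark}
Residual sets are dense, so the lower bounds survive any shrinking of $\mathcal U$. The jump is not caused by a discontinuity of topological entropy, which varies continuously for hyperbolic attractors. In the other direction, the protocol that attains $H$ does not use $f_0$. At the threshold, a very accurate model is therefore worth no more than the knowledge that $f\in\mathcal F$.
\end{remark}

\begin{remark}
An open-loop predictor of the leader's state, as in \cite{source}, is a remote estimator once its messages are quantised. Part (c) rules out exponential convergence of its error for all uncertain models, whatever the triggering rule and the finite rate.
\end{remark}

\section{Examples}\label{s4}

\emph{Oscillators.} Suppose that $f\in\mathcal F$ and that the leader converges to a stable limit cycle. No exponent is positive, so $\Lambda_0(x_1)=0$. Theorem~\ref{th1} then gives exact exponential consensus for \emph{every} slot length $\tau$. The agents need not know the cycle, its period or the vector field.

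\emph{An arbitrarily large gap.} Fix $A>\log 2$. Choose a smooth circle map $\phi$ with a lift that satisfies
\[
\phi(0)=0,\quad\phi(s+\tfrac12)=\phi(s)+1,\quad1<\phi'\le\phi'(0)=e^A .
\]
The map $(s,w)\mapsto(\phi(s),\frac w{10}+\frac12e^{2\pi\mathrm is})$ of the solid torus has a hyperbolic solenoid attractor. Suspend it with return time one and embed the suspension in some $\RR^n$, with contracting normal directions. Cut off the field away from a trapping region. With $B=I$ and $\rho,\ell$ large, all assumptions hold.

Here $h=\log2$, while $H=A$ is attained on the closed orbit over $s=0$. With a known model, every $\tau<1$ suffices. With arbitrarily small uncertainty, $\tau\le(\log2)/A$ is necessary. The ratio $H/h$ is therefore unbounded.

\section{Conclusion}

For bounded leader trajectories, exact exponential consensus of the uncertain agents considered here is compatible with a fixed inter-event time and one-bit messages. Near a chaotic hyperbolic attractor, the cost of model uncertainty is exactly $H-h$.

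The results assume identical agents, exact measurements and noiseless links. The universal protocol establishes achievability, and we give no bound on the duration of its search. The lower bounds use an open set of vector fields and make no claim about a fixed finite-dimensional family. We have not determined the exact threshold for non-hyperbolic attractors, nor whether the random key can be removed from Theorem~\ref{th1}.

\section{Appendix}

Auxiliary notation is local to each subsection. The positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{th1}}\label{p1}

For a follower, write $r=r_i$, $e=r-z$ and $\hat A=D\hat f(x_i)$. During tracking, \eqref{obs} gives
\begin{equation}\label{err}
\dot e=\hat Ae+(\bar A-\hat A)r,\quad e(t_{k+1})=e(t_{k+1}^-)-\Phi_k\hat e_k .
\end{equation}
The first two phases of a trial always end. We show that an endless trial yields consensus, and then that some trial is endless.

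\emph{Step 1: an endless trial yields consensus.}
Suppose that some follower has a short list that omits $p_k$. The list and $p_k$ are determined before the labels of sample $k$ are used. An alarm therefore follows with conditional probability at least $1/2$. So, almost surely, an endless trial has only finitely many such samples.

In an endless trial, $\delta_k\le\delta_0e^{-\alpha'kT}$ for all $k$, so infinitely many samples are accepted. Also $|z(t_k)|\le G\delta_{k-1}$. Hence, on $[t_k,t_{k+1})$,
\[
|z|\le C\delta_{k-1},\qquad|r|\le e^{\ell T}|r(t_k)|+C\delta_{k-1}.
\]
Let $a_k=|r(t_k)|/\delta_{k-1}$. If $k$ is large and accepted, then $p_k\in\mathcal L_k$. By \eqref{list}, $a_k\le G+e^{\ell T}+3$, and so $a_{k+1}\le C$. If $k$ is rejected, then $a_{k+1}\le a_k/2+C$. Thus $(a_k)$ is bounded, and $|r|+|z|=O(e^{-\alpha't})$.

\emph{Step 2: choice of $\beta$ and $T$.}
Since $\Lambda_\beta\le\Lambda_\alpha+n(\beta-\alpha)$, we can fix a rational $\beta\in(\alpha,\gamma)$ and $R_1,R_2$ with $\Lambda_\beta(x_1)<R_1<R_2<R$. Put $\eta=(\beta-\alpha')/(\ell+\beta+1)$. If $T\ge1$ and at most $\eta k$ of the first $k$ samples are rejected, then
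\begin{equation}\label{env}
\delta_k\le\delta_0\vartheta^k(\Gamma/\vartheta)^{\eta k}\le\delta_0e^{-\alpha'kT}.
\end{equation}
Define
\[
F_T(x)=\frac1T\sum_{j=1}^n\big(\beta T+\log\sigma_j(D\varphi_T(x))\big)^+ .
\]
The family $TF_T$ is subadditive, because $\prod_j\max\{1,\sigma_j(A)\}$ is the largest norm of an exterior power of $A$. Hence $I_T(\mu)=\int(F_T-R_1)^+d\mu$ satisfies $I_{2T}\le I_T$ on $\mathcal V$. It is continuous in $\mu$. It tends to zero by Oseledets' theorem and bounded convergence. By Dini's theorem, the convergence is uniform on $\mathcal V$ along $T=2^j\tau$. So, for any $\varepsilon>0$ and all large $T$ of this form,
\begin{equation}\label{avg}
\limsup_{t\to\infty}\frac1t\int_0^t(F_T(x_1(s))-R_1)^+ds<\varepsilon .
\end{equation}

Call the block $[t_k,t_{k+1}]$ \emph{bad} if $F_T(x_1(t_k))>R_2$. We have $|F_T(\varphi_sx)-F_T(x)|\le2n\ell|s|/T$. A bad block therefore contributes at least $c_0T$ to the integral in \eqref{avg}, with $c_0>0$ independent of $T$. Set $\varepsilon=c_0\eta/32$ and
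\[
\Pi=(9\sqrt n)^ne^{R_2T},\qquad\pi=N\Pi\,2^{-b}.
\]
Since $2^b=2^{-3N}e^{RT}$, we can fix $T\ge1$ such that \eqref{avg} holds, $\pi\le1/2$ and $2\pi^{\eta/2}\le1/5$.

\emph{Step 3: the other parameters.}
Put
\[
E=\frac{e^{\ell T}\Gamma}{\vartheta}+1,\quad c_1=\frac{\|M\|E}\gamma,\quad G_0=1+\frac{c_1}{\vartheta-e^{-\gamma T}} .
\]
Take $G\ge G_0+\Gamma$, and $\nu>0$ with $\nu Te^{\ell T}(G_0+c_1)\le\vartheta$. The leader's trajectory is bounded. So, for $\delta_0$ small and every $\hat f$ close enough to $f$,
\begin{equation}\label{jac}
\|D\hat f(x)-Df(x')\|\le\nu
\end{equation}
whenever $x,x'\in\BB(x_1(t),(G_0+c_1)\delta_0)$ for some $t$.

While $z_i=x_i$, we have $\frac d{dt}|x_i|\le-\gamma|x_i|+|f(0)|$. The reset therefore gives $|x_i(s+S)|\le1+|f(0)|/\gamma$, whatever happened in earlier trials. By \eqref{iss},
\[
|r(t_0)|\le Ce^{-\gamma S'}+\tfrac{\|M\|}\gamma\sup_{[s+S,t_0]}|\hat x-x_1|,
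\]
where $C=1+|f(0)|/\gamma+\sup|x_1|$. Choose $S'$ so that the first term is at most $\delta_0/2$. Next choose $S$ large, so that the grid is wide and fine. Finally choose $\hat f$ close to $f$. Gronwall's lemma then gives $|r(t_0)|\le\delta_0$ for every starting time, and \eqref{jac} holds. This fixes a tuple.

\emph{Step 4: two likely events.}
Consider a late trial with this tuple, and condition on the past up to time $a\tau$. The integer $m=t_0/\tau$ is uniform on $a$ consecutive integers smaller than $3a$. Let $w_j$ be the mean of $(F_T(x_1)-R_1)^+$ on $[j\tau,(j+1)\tau]$. By \eqref{avg}, $\sum_{j<J}w_j\le\varepsilon J$ for all $J\ge a$.

Suppose that the average of $w_m,\dots,w_{m+J-1}$ exceeds $16\varepsilon$. Then $J<a$. Selecting such intervals greedily from the left covers all these $m$ by disjoint intervals of $[0,4a)$, each with average above $16\varepsilon$. So there are at most $a/4$ such $m$. With probability at least $3/4$, therefore, for every $k$ at most $16\varepsilon k/c_0=\eta k/2$ of the first $k$ blocks are bad.

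Say that sample $k$ has a \emph{collision} if some list of size at most $\Pi$ contains a point other than $p_k$ with the label of $p_k$. Given the past, this has probability at most $\pi$. The probability that, for some $k$, more than $\eta k/2$ of the first $k$ samples have collisions is at most $\sum_{k\ge1}2^k\pi^{\eta k/2}\le1/4$.

Both counts are thus at most $\eta k/2$ for all $k$, with probability at least $1/2$. We work on this event.

\emph{Step 5: no alarm is raised.}
We prove by induction that \eqref{env} holds and that, for every follower,
\begin{equation}\label{ind}
|e(t_k)-\hat e_k|\le\delta_k,\quad|e(t_k)|\le\tfrac\Gamma\vartheta\delta_k,\quad|r(t_k)|\le G_0\delta_k .
\end{equation}
Step 3 gives the case $k=0$.

On $[t_k,t_{k+1})$, as long as $|e|\le E\delta_k$, inequality \eqref{iss} gives $|r|\le(G_0+c_1)\delta_k$. By \eqref{jac}, the forcing term in \eqref{err} then contributes at most $\vartheta\delta_k$ to $e$. Hence $|e|<E\delta_k$, and these bounds hold on the whole interval. It follows that
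\begin{gather*}
|r(t_{k+1})|\le(e^{-\gamma T}G_0+c_1)\delta_k\le\vartheta G_0\delta_k,\\
e(t_{k+1})\in\Phi_k\BB(\delta_k)+\BB(\vartheta\delta_k)\subset\BB(\Gamma\delta_k).
\end{gather*}
So $|z(t_{k+1})|\le G\delta_k$, and every list contains $p_{k+1}$. If the sample is accepted, it is decoded correctly and $|e(t_{k+1})-\hat e_{k+1}|\le\vartheta\delta_k$. Whether it is accepted or not, \eqref{ind} holds at $k+1$.

Inequality \eqref{jac} also gives $\|\Phi_k-D\varphi_T(x_1(t_k))\|\le\vartheta$. The grid cubes centred at the points of $\mathcal L_{k+1}$ lie in a box with half-sides $(\sigma_j(\Phi_k)+\frac52\vartheta)\delta_k$. Comparing volumes,
\[
|\mathcal L_{k+1}|\le(9\sqrt n)^ne^{TF_T(x_1(t_k))}.
\]
If the block is not bad, all lists have size at most $\Pi$ and are short. Every rejection thus comes from a bad block or a collision, which gives \eqref{env} at $k+1$. None of the three alarms occurs.

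Each late occurrence of the tuple therefore gives an endless trial with conditional probability at least $1/2$. Almost surely some trial is endless, and Step 1 concludes. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}\label{p2}

We prove a stronger statement, which is also used for Theorem~\ref{th3}. Let $\mathcal A(\alpha,C_*)$ and $\hat{\mathcal A}(\alpha,C_*)$ be the sets of instances for which \eqref{succ} and \eqref{succe}, respectively, have probability at least $1/C_*$.

\begin{proposition}\label{key}
Let $\mathcal O=\mathcal O_1\times\mathcal O_2$ be an open set of instances with $\mathcal O_1\subset\mathcal F$. Let $g\in\mathcal O_1$ have an ergodic measure $\mu$ with $h(\mu)>0$ and support $K\subset\operatorname{int}\mathcal X$. Suppose that there are a set $V\subset K$ with $\mu(V)>0$, a compact set $Y\subset\mathcal O_2$, constants $C_0,\lambda>0$ and points $y_p\in Y$ such that
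\[
|\varphi_t(y_p)-\varphi_t(p)|\le C_0e^{-\lambda t}\qquad(p\in V,\ t\ge0).
\]
Suppose also that either $y_p=p$ for all $p$, or $Y\cap K=\emptyset$. Then, for all $\alpha,C_*>0$:
\begin{enumerate}
\item[(a)] if $R<\Lambda_\alpha(\mu)$, then $\mathcal A(\alpha,C_*)$ is not residual in $\mathcal O$;
\item[(b)] for every finite $R$, $\hat{\mathcal A}(\alpha,C_*)$ is not residual in $\mathcal O$.
\end{enumerate}
\end{proposition}

Theorem~\ref{th2} follows with $g=f_0$, $y_p=p$, and $V=Y$ the intersection of $K$ with a small closed ball around $y$.

Let $\BB_t(p,\varrho)$ be the set of points of $K$ whose orbits stay within $\varrho$ of that of $p$ on $[0,t]$. We use the Brin--Katok theorem \cite{bk}, applied to an ergodic time map of the flow. It states that, for almost every $p$, the lower and upper limits of $-\frac1t\log\mu(\BB_t(p,\varrho))$ both increase to $h(\mu)$ as $\varrho\downarrow0$. The second part of the next lemma follows the idea of \cite{ow} that positive entropy prevents early repetition.

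\begin{lemma}\label{rec}
Let $d=h(\mu)/(2\ell)$. For $\mu$-almost every $p$:
\begin{enumerate}
\item[(i)] $\mu(\BB(p,\varrho))\le\varrho^{1+d}$ for all small $\varrho$;
\item[(ii)] for each $\varepsilon>0$, $|\varphi_t(p)-p|>e^{-\varepsilon|t|}$ for all large $|t|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=h(\mu)$. Almost every $p$ has $g(p)\ne0$.

(i) Fix $\varrho_0$ such that $\mu(\BB_t(p,\varrho_0))\le e^{-3ht/4}$ for large $t$. Take $u_0>0$ so small that orbits in $K$ move by less than $\varrho_0/2$ in time $u_0$, and that $|\varphi_up-\varphi_{u'}p|\ge\frac12|g(p)||u-u'|$ on $[0,u_0]$. Define $t$ by $e^{\ell t}\varrho=\varrho_0/2$. The sets $\varphi_u(K\cap\BB(p,\varrho))$, $0\le u\le u_0$, have equal measure and lie in $\BB_t(p,\varrho_0)$. At least $c/\varrho$ of them are pairwise disjoint. Hence $\mu(\BB(p,\varrho))\le C\varrho^{1+3h/(4\ell)}$.

(ii) Put $\kappa=\min\{1,\varepsilon/(2\ell)\}$ and take $\zeta>0$ with $(h-\zeta)(1+\kappa)>h+\zeta$. Almost all of $K$ is covered by countably many sets $Z$ with the following property. For some $\varrho>0$ and $t_*$, all $p\in Z$ and $t\ge t_*$ satisfy
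\[
\mu(\BB_t(p,\tfrac\varrho2))\ge e^{-(h+\zeta)t},\quad\mu(\BB_t(p,4\varrho))\le e^{-(h-\zeta)t}.
\]
Divide the positive time axis into intervals of length $\varrho/\max_K|g|$. For the interval starting at $t$, let $Z_t$ be the set of $p\in Z$ such that $|\varphi_sp-p|\le e^{-\varepsilon s}$ for some $s$ in that interval. For $t$ large, $p\in Z_t$ and $0\le u\le\kappa t$,
\[
|\varphi_{t+u}p-\varphi_up|\le\varrho+e^{-\varepsilon t/2}\le3\varrho/2 .
\]
Two points of $Z_t$ whose orbits are $\varrho$-close on $[0,t]$ are therefore $4\varrho$-close on $[0,(1+\kappa)t]$. A maximal $(t,\varrho)$-separated subset of $Z_t$ has at most $e^{(h+\zeta)t}$ points. Thus
\[
\mu(Z_t)\le e^{(h+\zeta)t-(h-\zeta)(1+\kappa)t},
\]
and the Borel--Cantelli lemma applies. Negative times follow by reversing the flow. Countably many $\varepsilon$ suffice.
\end{proof}

We now prove Proposition~\ref{key}. We build a finite family of instances such that, for every key, only a vanishing fraction of them succeeds. Steps 1--6 prove (a).

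\emph{Step 1: constants and reference orbits.}
Let $k\ge1$ be the number of exponents of $\mu$ larger than $-\alpha$. Let $E\oplus F$ be the corresponding Oseledets splitting, with $\dim E=k$. Choose, in this order:
\begin{itemize}
\item an integer $s\ge1$ such that $g+v\in\mathcal O_1$ for all smooth $v$ supported in $\mathcal X$ with small $C^s$ norm;
\item $a=\min\{\alpha,\lambda\}$, $b=2\ell+s+3$, and an integer $j_0$ with $aj_0\ge b+\ell+1$;
\item $\varepsilon_1\in(0,\Lambda_\alpha(\mu)-R)$ and an integer $J>j_0$ with
\begin{equation}\label{J}
(\Lambda_\alpha(\mu)-\varepsilon_1)(J-j_0)-n\ell j_0\ge RJ+1;
\end{equation}
\item $0<\eta<\min\{1,1/a,1/\ell,d/R\}$ and $\varepsilon=a\eta/2$.
\end{itemize}
A stage length $L$ will tend to infinity. The constants $c,C$ do not depend on $L$ or on the member of the family.

Call $p\in K$ \emph{good} if the following hold, with $o=\varphi_1(p)$ and $A=D\varphi_L(p)$.
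\begin{enumerate}
\item[(G1)] $\mu(\BB(o,3e^{-L}))\le(3e^{-L})^{1+d}$.
\item[(G2)] $|\varphi_to-o|\ge|t|/Q$ for $|t|\le1$, and $|\varphi_to-o|\ge e^{-\varepsilon L}$ for $1\le|t|\le(J+1)L$.
\item[(G3)] The projections of $E(p)\oplus F(p)$ have norm at most $Q$, $\sigma_{\min}(A|_E)\ge4\|A|_F\|$, and $|\det A|_E|\ge e^{(\lambda_1+\dots+\lambda_k-\varepsilon_1)L}$.
\end{enumerate}
By Lemma~\ref{rec} and Oseledets' theorem, we can fix $Q$ so that, for all large $L$, the points that are not good have measure at most $\mu(V)/(2J+2)$.

For $j_0\le j\le J$, write
\begin{gather*}
t_j=jL,\qquad\delta_j=e^{-\alpha t_j},\qquad p_j=\varphi_{t_j}(p),\\
W_j(p)=\BB(\varphi_1(p_j),e^{-L}).
\end{gather*}
The points $p\in V$ for which all $p_j$ are good have measure at least $\mu(V)/2$. Among them choose a maximal set $X$ such that, for each $j$, the centres of the balls $W_j(p)$, $p\in X$, are more than $3e^{-L}$ apart. The set $X$ is finite. Maximality, (G1) and the invariance of $\mu$ give
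\begin{equation}\label{X}
|X|\ge c\,e^{(1+d)L}.
\end{equation}

\emph{Step 2: steering by a small bump.}
Let $p$ be good, $o=\varphi_1(p)$, and $y,y'\in\BB(p,2e^{-bL})$. We construct a smooth field $v$, supported in $\BB(o,e^{-L})$, with
\begin{equation}\label{bump}
\|v\|_{C^m}\le Ce^{-(b-m-1)L}\qquad(m\le s),
\end{equation}
such that the solution of $g+v$ from $y$ reaches $\varphi_2(y')$ at time $2$. This solution stays within $C\max\{|y-p|,|y'-p|\}$ of $\varphi_t(p)$. We say that $v$ \emph{steers $y$ to the orbit of $y'$}.

Let $\chi:\RR\to[0,1]$ be a rescaled smooth step, equal to $1$ for $t\le1-c_2e^{-L}$ and to $0$ for $t\ge1+c_2e^{-L}$, where $c_2=1/(4+4\max_{\mathcal X}|g|)$. Put
\[
\psi(t)=\chi\varphi_t(y)+(1-\chi)\varphi_t(y'),\qquad w=\dot\psi-g(\psi).
\]
The function $w$ is supported in $|t-1|\le c_2e^{-L}$, and $|w^{(m)}|\le Ce^{-(b-m-1)L}$ for $m\le s$.

By (G2), $|g(o)|\ge1/Q$. So, on an interval of fixed length around $t=1$, the function $g(o)^\top(\psi(t)-o)$ has derivative at least $1/(2Q^2)$ and bounded $C^s$ norm. Let $\varsigma$ be its inverse there. Take a smooth cutoff $\chi_0$ supported in $\BB(1)$ and equal to $1$ on $\BB(1/2)$, and set
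\[
v(x)=\chi_0\big(e^L(x-o)\big)\,w\big(\varsigma(g(o)^\top(x-o))\big).
\]
This field satisfies \eqref{bump}. By (G2), for $t\in[0,2]$ the point $\psi(t)$ lies in $\BB(o,e^{-L})$ only if $|t-1|\le2Qe^{-L}$. Where $w(t)\neq0$, it lies in $\BB(o,e^{-L}/2)$. Hence $v(\psi)=w$, and $\psi$ is the required solution.

\emph{Step 3: the family of instances.}
Let $p\in X$, and let $\xi\in E(p_{j_0})$ satisfy $|\xi|\le e^{-(\ell+\alpha)t_{j_0}}$. Define a curve $y$ as follows. On $[0,t_{j_0}]$ it is the solution of $g$ that ends at $\varphi_{t_{j_0}}(y_p)+\xi$. It is within $\delta_{j_0}$ of $\varphi_t(y_p)$ on this interval.

At time $t_j$, let $D_j$ be a nearest point of $\delta_j\ZZ^n$ to $y(t_j)$. For $j<J$, let $v_j$ be the field of Step 2, supported in $W_j(p)$, that steers $D_j$ to the orbit of $p_j$. Continue $y$ with $g+v_j$ on $[t_j,t_j+2]$, and with $g$ until $t_{j+1}$.

Since $|y(t_j)-D_j|\le C\delta_j$, we have $|y(t_j+2)-\varphi_2(p_j)|\le C\delta_j$. This deviation grows by at most $e^{\ell L}$ before $t_{j+1}$. By the choice of $j_0$, Step 2 applies at every stage, and for large $L$
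\begin{align}
|y(t)-\varphi_t(p)|&\le e^{-bL}&&\text{on }[t_{j_0},t_J],\label{dev}\\
|y(t)-\varphi_t(p)|&\le Ce^{-a\eta L}&&\text{on }[\eta L,t_J].\label{dev2}
\end{align}

We check that $y$ meets $W_j(p)$ only during $(t_j,t_j+2)$. On $[\eta L,t_J]$ this follows from \eqref{dev2} and (G2), since $\varepsilon<\min\{1,a\eta\}$. On $[0,\eta L]$ it follows from (G2) if $y_p=p$. Otherwise it follows from
\[
\operatorname{dist}(\varphi_t(y_p),K)\ge e^{-\ell\eta L}\operatorname{dist}(Y,K)\gg e^{-L}.
\]
Therefore $y$ solves the autonomous equation $\dot y=(g+v_{p,D})(y)$ on $[0,t_J]$, where $v_{p,D}=\sum_jv_j$ depends only on $p$ and $D=(D_{j_0},\dots,D_J)$. For large $L$, the instance $(g+v_{p,D},y(0))$ lies in $\mathcal O$.

\emph{Step 4: many sequences $D$ occur.}
Fix $p$, and let $\mathcal D_p$ be the finite set of sequences obtained as $\xi$ varies. For $D\in\mathcal D_p$, let $Z_j$ be the set of points $y(t_j)$ on the curves with sequence $D$. Let $\pi_j$ be the projection onto $E(p_j)$ along $F(p_j)$, and let $A_j=D\varphi_L(p_j)$.

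Two curves with the same $D$ solve the same equation. By \eqref{bump} and \eqref{dev}, their difference $\zeta$ solves a linear equation whose matrix is within $Ce^{-(b-2)L}$ of $Dg(\varphi_tp)$. Thus
\[
\zeta(t_{j+1})=(A_j+\Delta_j)\zeta(t_j),
\]
with $\|\Delta_j\|\le CLe^{(\ell+3-b)L}=o(e^{-\ell L})$. On the other hand, $\sigma_{\min}(A_j)\ge e^{-\ell L}$.

Initially $\zeta(t_{j_0})\in E(p_{j_0})$. By (G3) and induction,
\begin{gather*}
|(I-\pi_j)\zeta(t_j)|\le|\pi_j\zeta(t_j)|,\\
|\pi_{j+1}\zeta(t_{j+1})|\ge\tfrac12|A_j\pi_j\zeta(t_j)| .
\end{gather*}
Hence $A_j\pi_jZ_j$ is a $2$-Lipschitz image of $\pi_{j+1}Z_{j+1}$. In terms of $k$-dimensional outer volume,
\[
\operatorname{vol}(\pi_jZ_j)\le2^ke^{-(\lambda_1+\dots+\lambda_k-\varepsilon_1)L}\operatorname{vol}(\pi_{j+1}Z_{j+1}).
\]
Moreover $\operatorname{vol}(\pi_JZ_J)\le C\delta_J^k$. As $D$ varies, the sets $\pi_{j_0}Z_{j_0}$ cover a ball of volume $ce^{-k(\ell+\alpha)t_{j_0}}$. Since $\Lambda_\alpha(\mu)=\lambda_1+\dots+\lambda_k+k\alpha$, inequality \eqref{J} yields
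\begin{equation}\label{many}
|\mathcal D_p|\ge c\,e^{(RJ+1)L}.
\end{equation}
Keep one instance for each pair $(p,D)$.

\emph{Step 5: translation into $\mathcal A$.}
Suppose that $\mathcal A(\alpha,C_*)$ is residual in $\mathcal O$. Translations are homeomorphisms and the family is finite. By Baire's theorem, there are arbitrarily small $(v',y')$ whose addition moves \emph{every} instance of the family into $\mathcal A(\alpha,C_*)$. Choose one so small that all leader trajectories move by less than $\delta_J$ on $[0,t_J]$. We now use the translated instances, and put $g'=g+v'$.

Draw $p$ uniformly in $X$, and then $D$ uniformly in $\mathcal D_p$, independently of the key. The event \eqref{succ} then has probability at least $1/C_*$.

\emph{Step 6: counting the successes.}
Fix the key. The leader can send at most $e^{R\eta L}$ strings during $[0,\eta L]$. For each string, consider the followers' solution under $g'$ on the maximal initial part of $[0,\eta L]$ where it exists and is $C_*$-Lipschitz. This gives at most $Ne^{R\eta L}$ curves, each of length at most $C_*L$.

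Call $p$ \emph{exposed} if one of these curves meets some $W_j(p)$. For fixed $j$, the balls $W_j(p)$ are more than $e^{-L}$ apart, so each curve meets at most $1+C_*Le^L$ of them. By \eqref{X}, the fraction of exposed points is at most $CLe^{(R\eta-d)L}$.

Suppose that $p$ is not exposed and that the instance $(p,D)$ satisfies \eqref{succ}. Then no follower meets any $W_j(p)$ during $[0,\eta L]$. Indeed, up to the first meeting the followers would solve the equations with $g'$, and $p$ would be exposed. During $[\eta L,t_j]$, the followers are within $Ce^{-a\eta L}$ of $\varphi_t(p)$, so by (G2) they avoid $W_j(p)$.

Up to time $t_j$, the followers therefore solve the equations with the field $g'+\sum_{i<j}v_i$. By well-posedness, $x_2(t_j)$ is determined by $p$, the leader's bits and $D_{j_0},\dots,D_{j-1}$. Success also forces $|D_j-x_2(t_j)|\le C\delta_j$, which leaves a bounded number of choices for $D_j$. There are at most $e^{RJL}$ bit strings up to $t_J$. So at most $Ce^{RJL}$ sequences $D$ succeed.

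By \eqref{many}, for every key the probability of success over $(p,D)$ is at most
\[
CLe^{(R\eta-d)L}+Ce^{-L}.
\]
This tends to zero as $L\to\infty$, which contradicts Step 5 and proves (a).

\emph{Step 7: estimation.}
For (b), drop (G3) and replace \eqref{J} by
\[
n\sum_{j=j_0}^{J-1}(\alpha j-b-\ell-1)\ge RJ+2 .
\]
This holds for large $J$, whatever $R$. Fix one $p\in X$ and start the leader at $y_p$. At each stage $j<J$, steer $y(t_j)$ to the orbit of a point $y'_j$ chosen freely in a maximal $L\delta_j$-separated subset of $\BB(p_j,e^{-(b+\ell+1)L})$.

The bounds \eqref{dev} and \eqref{dev2} still hold, so Step 3 again gives instances in $\mathcal O$. Stage $j$ offers at least $L^{-n}e^{n(\alpha j-b-\ell-1)L}$ choices. For large $L$ there are thus at least $e^{(RJ+1)L}$ instances. Two instances that first differ at stage $j$ are at least $cL\delta_j$ apart at time $t_j+2$.

If $\hat{\mathcal A}(\alpha,C_*)$ were residual in $\mathcal O$, we could translate the family into it as in Step 5. For a fixed key, there are at most $e^{RJL}$ estimates on $[0,t_J]$. For large $L$, each satisfies \eqref{succe} for at most one instance. The mean probability of success is then at most $e^{-L}<1/C_*$, a contradiction. \hfill$\blacksquare$

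\subsection{Proof of Theorem \ref{th3}}\label{p3}

We use the following standard facts on hyperbolic attractors \cite{br,fh,sigmund}.
\begin{enumerate}
\item[(F1)] Assumption~\ref{a3} persists, with the same $U$, for $f$ near $f_0$. Closed orbits persist and their exponents vary continuously. Measures on closed orbits are weakly dense among invariant measures.
\item[(F2)] Each $y\in\bar U$ lies on the strong stable manifold of some $p\in K$, with $|\varphi_ty-\varphi_tp|\le Ce^{-\lambda t}$ for uniform $C,\lambda>0$. Local strong stable manifolds depend continuously on $p$.
\item[(F3)] There is $\varrho>0$ with the following property. If two orbits in $K$ are $\varrho$-close on $[s_1,s_2]$, then after a time shift of at most $1$ they differ there by at most $Ce^{-\lambda\min\{t-s_1,s_2-t\}}$.
\item[(F4)] For a H\"older function $\psi$ on $K$, a unique invariant measure maximises $h(\mu)+\int\psi\,d\mu$. This equilibrium state is ergodic, has support $K$ and has positive entropy. If two functions share it, their difference has the same average on all closed orbits.
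\item[(F5)] The rate $\psi^u$ of unstable volume expansion is H\"older, and $\Lambda_0(\mu)=\int\psi^ud\mu$ for ergodic $\mu$. Every invariant measure satisfies $h(\mu)\le\int\psi^ud\mu$.
\end{enumerate}

We also need the usual entropy bound, compare \cite{ky2}.

\begin{lemma}\label{lent}
Fix $f\in\mathcal F$ and an ergodic measure $\mu$ with $h(\mu)>R$. For every protocol and $\mu$-almost every $x_1(0)$, almost surely $r_2(t)\not\to0$. The same holds for the error of a remote estimator.
\end{lemma}
\begin{proof}
Fix the key, $h'\in(R,h(\mu))$, a rational $\varrho>0$ and an integer $m$. Let $Z$ be the set of initial states $y\in\operatorname{supp}\mu$ such that, for all $t\ge m$,
\[
|r_2(t)|\le\varrho/2,\qquad\mu(\BB_t(\varphi_my,\varrho))\le e^{-h't}.
\]
The leader's bits determine $x_2$. So $\varphi_m(Z)$ is covered by at most $e^{R(m+t)}$ of these balls, and letting $t\to\infty$ gives $\mu(Z)=0$. By the Brin--Katok theorem, the countably many sets $Z$ contain almost every $y$ for which $r_2\to0$. Fubini's theorem concludes. For an estimator, replace $x_2$ by $\hat x$.
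\end{proof}

\emph{Part (a).} Necessity follows from Lemma~\ref{lent}, applied to the measure of maximal entropy.

For sufficiency, let $R>h$ and take $\kappa>0$ small. Divide time into windows $[t,(1+\kappa)t]$, with $t=(1+\kappa)^j$. Enlarge such a window by $\kappa^2t$ on each side. For large $t$, the orbits in $K$ on the enlarged window have a $\varrho$-spanning set of size at most $e^{(h+\kappa)(\kappa+2\kappa^2)t}$. Shift these orbits by the multiples of $e^{-\kappa^2t}$ in $[-1,1]$. By (F2) and (F3), we obtain at most
\[
3\exp\big(\kappa t[(h+\kappa)(1+2\kappa)+\kappa]\big)
\]
curves that approximate every trajectory from $U$ on the window within $Ce^{-\kappa^2\min\{1,\lambda\}t}$.

The preceding window can carry $c\exp(R\kappa t/(1+\kappa))$ different messages to all agents. This is enough when $\kappa$ is small and $t$ is large. The leader knows $f_0$ and $x_1(0)$, so it sends the index of a suitable curve one window ahead. Let $\hat x$ be this curve, with $\hat x=0$ on the finitely many early windows. Then $\hat x-x_1$ decays exponentially. With $z_i=x_i-\hat x$, inequality \eqref{iss} gives exponential consensus.

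\emph{Part (b), sufficiency.} Take $F_T$ from Appendix~\ref{p1}, with $\beta=0$. For a continuous subadditive cocycle, the uniform growth rate equals the largest growth rate of an invariant measure \cite[Lemma 1]{kawan}. So $\inf_T\max_{\bar U}F_T=H$ for $f_0$. If $R>H$, some $T$ has $\max_{\bar U}F_T<R$, and this inequality persists for $f$ near $f_0$. By subadditivity, every trajectory of such an $f$ from $U$ has $\Lambda_0(x_1)<R$. Theorem~\ref{th1} applies.

\emph{Part (b), necessity.} Let $R<H$. By (F1) and (F5), there is an open neighbourhood $\mathcal U\subset\mathcal F$ of $f_0$ in which every $g$ satisfies Assumption~\ref{a3} and has a closed orbit with $\Lambda_0>R$ in its attractor $K_g$. Call this value $\Lambda_*$. The equilibrium state $\mu$ of $m\psi^u$ satisfies $h(\mu)+m\Lambda_0(\mu)\ge m\Lambda_*$. Entropies are bounded, so $\Lambda_0(\mu)>R$ for large $m$. By (F4), $\mu$ has positive entropy and support $K_g$.

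Bounded states and inputs give Lipschitz trajectories. Every instance that reaches exponential consensus with positive probability therefore belongs to $\bigcup_{j\ge1}\mathcal A(1/j,j)$. These sets are Borel. If their union is not meagre in $\mathcal U\times U$, one of them is residual in a nonempty open set $\mathcal O_1\times\mathcal O_2\subset\mathcal U\times U$. Take $g\in\mathcal O_1$ and $\mu$ as above. There are two cases.
\begin{itemize}
\item If $\mathcal O_2$ meets $K_g$, let $V=Y$ be the intersection of $K_g$ with a closed ball in $\mathcal O_2$ centred on $K_g$, and let $y_p=p$.
\item Otherwise, let $Y\subset\mathcal O_2$ be a closed ball. By (F2), its centre lies on the strong stable manifold of a point of $K_g$. By continuity, the strong stable manifolds of all $p$ in a relative neighbourhood $V$ of that point meet $Y$ at points $y_p$, with uniform convergence constants.
\end{itemize}
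In both cases $\mu(V)>0$. Since $\Lambda_{1/j}(\mu)\ge\Lambda_0(\mu)>R$, Proposition~\ref{key}(a) gives a contradiction.

\emph{Part (c).} Repeat this argument with $\hat{\mathcal A}(1/j,j)$, the measure of maximal entropy of $g$, and Proposition~\ref{key}(b).

\emph{Comparison of $h$ and $H$.} The argument adapts \cite{kawan}, where Anosov diffeomorphisms are treated. The measure of maximal entropy $\mu_0$ satisfies $h=h(\mu_0)\le\Lambda_0(\mu_0)\le H$. If $h=H$, then by (F5) it is the equilibrium state of both $0$ and $-\psi^u$. By (F4), all closed orbits then have the same value of $\Lambda_0$. \hfill$\blacksquare$

\end{document}
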